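# Differentially Private Null-Space Noise and Vector Balancing on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, several parties hold different features of the same $n$ records. MaskedXGBoost lets one party publish a differentially private noise vector that nearly cancels on one of its own splits. We ask when mutually distrustful parties, without cryptography, can publish a single vector that nearly cancels on the features of all of them.

Suppose party $p$ holds one vector of norm at most one per record, has privacy budget $(\varepsilon_p,\delta)$ with $\varepsilon_p\le1$, and tolerates root-mean-square imbalance $\sigma_p$ in every direction. Up to logarithmic factors, the answer depends only on
$$\Gamma=\sum_p(\varepsilon_p\sigma_p)^{-2}.$$
For $P$ parties and $\Gamma\le c/\ln^5(2nP/\delta)$, an efficient interactive protocol outputs such a vector with entries $\pm1$. Each party remains private even if all the others collude and deviate.

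Conversely, every information-theoretically private protocol without trusted setup needs $\Gamma=O(\ln^2(2n))$ for worst-case feature dimensions, provided $\sigma_p\le\sqrt n/10$ and $\delta\le(10nP)^{-2}$. For equal budgets and such $\delta$, the optimal imbalance of a sign vector is $\min\{\sqrt n,\sqrt P/\varepsilon\}$ in every dimension, up to logarithmic factors. A trusted curator achieves $\tilde O(\sqrt P+1/\varepsilon)$.

## 1 Introduction

Boosted trees choose splits by summing over subsets of records. In vertical federated learning (VFL), those subsets are defined by features that belong to different organizations. Zhang et al. [1] observed that the owner of a feature can publish a random vector whose sum over one such subset is almost zero, while keeping membership in the subset differentially private. They intended this *null-space noise* as a mask for another party's gradients.

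That use meets a known barrier. At constant $\varepsilon$ and $\delta=o(1/n)$, two parties whose entire views are differentially private cannot estimate a binary inner product with error $o(\sqrt n/\log n)$ [2, 3]. The analysis of the label holder in [1] does not cover the entire view: it treats the mask as unknown to the receiver, who drew the vectors that span it.

The noise construction raises a question that this barrier does not settle. Can the parties privately find *one* vector that cancels on *everyone's* features? With entries $\pm1$, such a vector divides the records into two groups that look alike to every party. This is the goal of a stratified validation split, a representative subsample, or a covariate-balanced experiment. The difficulty is that no party knows the joint null space, and one party's correction can undo another's.

**Existing Solutions.** The construction in [1] treats one party and one split at a time. Vector balancing algorithms [4–9] read the pooled data and give no privacy guarantee. Recent work on private discrepancy [10] uses a central algorithm. We know of no earlier protocol or lower bound for private balancing of vertically partitioned data.

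**Our Contributions.** We determine when the task is feasible, up to logarithmic factors. All budgets satisfy $\varepsilon_p\le1$, and $L=\ln(2nP/\delta)$.

- **(C1) Joint Null-Space Noise.** Our protocol, JointBalance, produces nearly Gaussian noise with imbalance $\sigma_p$ for every party whenever $\Gamma\le c/L^2$. For two parties with equal budgets, the imbalance is $O(L/\varepsilon)$ in any dimension. Independent noise can have imbalance $\sqrt n$.

- **(C2) Joint Vector Balancing.** When $\Gamma\le c/L^5$, the protocol outputs signs in $O(L^2+\varepsilon_{\max}\sqrt n)$ rounds. Accuracy requires the parties to follow the protocol. Privacy does not (Theorems 1 and 2).

- **(C3) A Nearly Matching Converse.** Without cryptography or trusted setup, $\Gamma=O(\ln^2(2n))$ is necessary for any number of rounds. This holds for $\sigma_p\le\sqrt n/10$, $\delta\le(10nP)^{-2}$, and large enough dimensions (Theorem 3). For signs with equal parameters, one feature per party is enough.

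- **(C4) The Cost of Distrust.** A curator's privacy constraint is the *largest* of the terms $(\varepsilon_p\sigma_p)^{-2}$, whereas distrustful parties are constrained by their *sum*. The resulting gap is polylogarithmic for two parties and can be polynomial in $n$ for many (Corollary 1).

Our output is public. It is not a secret mask, and it does not estimate products of features held by different parties.

## 2 Preliminaries

### 2.1 Vertical Federated Learning

There are $P$ parties and $n$ aligned records. Party $p$ holds a matrix $V_p\in\mathbb R^{d_p\times n}$. Its $i$th column describes record $i$ and has Euclidean norm at most one. Two inputs of party $p$ are *adjacent* if they differ in one column.

**Splitting Vector.** As in [1], a feature and a threshold define a vector $m\in\{0,1\}^n$ that marks the records sent to the left child. If $m$ is a row of $V_p$, up to scaling, then a small $V_px$ means that $x$ nearly cancels on that split.

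### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(V)\in O]\le e^\varepsilon\Pr[\mathcal M(V')\in O]+\delta$$
for all adjacent $V,V'$ and all events $O$. It is $\rho$-zCDP if the Rényi divergence of every order $\alpha>1$ between these two output laws is at most $\alpha\rho$.

**Lemma 1 (Bun and Steinke [11]).** *Adding $\mathcal N(0,vI)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

### 2.3 Notations

| Notation | Description |
|---|---|
| $\varepsilon_p,\ \sigma_p$ | Budget and tolerated imbalance of party $p$ |
| $\varepsilon_{\max}$ | $\max_p\varepsilon_p$ |
| $\Gamma$ | $\sum_p(\varepsilon_p\sigma_p)^{-2}$ |
| $L$ | $\ln(2nP/\delta)$ |
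| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\preceq$ | Positive semidefinite order |
| $c,\ C$ | Positive absolute constants |

## 3 Problem Statement and Existing Solutions

### 3.1 Problem Statement

The parties exchange a bounded number of messages. They have independent private coins and may have public coins, but no other setup. The *transcript* $\tau$ consists of all messages and public coins. The output $x\in\mathbb R^n$ is a function of $\tau$. We assume exact real arithmetic and exact Gaussian sampling.

**Threat Model and Design Goals.** Adversaries are computationally unbounded.

- **G1: Utility.** A protocol is *$\sigma$-balanced* if, on every input, $\Pr[\|x\|^2\ge n]\ge1/2$ and
$$\mathbb E\langle\theta,V_px\rangle^2\le\sigma_p^2\qquad\text{for every }p\text{ and every unit vector }\theta.$$
The first condition excludes $x=0$ and always holds for signs.

- **G2: Privacy.** A protocol is *private for $p$* if, for all fixed inputs of the other parties, their joint view is $(\varepsilon_p,\delta)$-DP in $V_p$. This view includes their coins and the entire transcript.

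- **G3: Efficiency.** Each round should need only a few local matrix-vector products.

### 3.2 Existing Solutions

**Cryptographic Methods.** Secure computation can emulate a curator. Against a coalition of all the other parties, general secure computation needs computational assumptions or setup.

**DP Methods.** Each party could perturb its records independently and publish them. Given such a release, independent binary records remain independent and uncertain. Any signs chosen from the release then have imbalance of order $\sqrt n$.

**Null-Space Methods.** Secure matrix multiplication [12] publishes exact null vectors and has no DP guarantee. MaskedXGBoost [1] makes approximate null vectors private, but draws separate vectors for each split.

## 4 Our Proposal: JointBalance

### 4.1 Overview

The parties maintain a public vector $y\in\mathbb R^n$. Each keeps a noisy running total $h_p$ of its imbalance and pushes $y$ against that total. The iteration oscillates and does not converge.

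Two properties make it useful. It conserves a quadratic energy, so the privacy noise is amplified by at most a constant factor. Also, the imbalance of the *time average* of $y$ can be read off from the final running totals, which the energy controls.

**(S1) Initialization.** The parties fix the public parameters below.

**(S2) Joint Noise Calibration.** They run the iteration and average it.

**(S3) Sign Rounding.** If signs are wanted, they repeat S2 and use its outputs as the steps of a walk toward a vertex of the cube.

Let $\Lambda=20\sqrt L$, and let $\operatorname{clip}$ truncate each coordinate to $[-\Lambda,\Lambda]$. The protocol has two modes.

| Mode | Condition | Number of calls $K$ | Scale $s_p$ |
|---|---|---|---|
| Gaussian | $\Gamma\le c/L^2$ | $1$ | $\sigma_p/50$ |
| Sign | $\Gamma\le c/L^5$ | $\lceil1500\Lambda^2L\rceil$ | $\sigma_p\Lambda/(4\sqrt K)$ |

In both modes, set
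$$w_p=\frac{(\varepsilon_p\sigma_p)^{-2}}{\Gamma},\qquad r=\Big(\sum_ps_p^{-2}\Big)^{1/2},\qquad T=\lceil r\sqrt n\rceil .$$
We have $\sum_p\sigma_p^{-2}\le\varepsilon_{\max}^2\Gamma$ and $K/\Lambda^2=O(L)$. So for small enough $c$, both modes satisfy $r\le1/6$, and hence $T\le n$.

### 4.2 Joint Noise Calibration

**Algorithm 1.** Party $p$ has a matrix $A_p$ whose columns have norm at most one.

1. Party 1 broadcasts $y_0\sim\mathcal N(0,I_n)$. Every party sets $h_{p,0}=0$.
2. For $t=1,\dots,T$, party $p$ draws fresh $\zeta_{p,t}\sim\mathcal N(0,I_{d_p}/T)$ and $\xi_{p,t}\sim\mathcal N(0,w_pI_n/T)$. It computes
$$h_{p,t}=h_{p,t-1}+\frac{A_p\operatorname{clip}(y_{t-1})}{s_pT}+\zeta_{p,t},\qquad b_{p,t}=-\frac{\operatorname{clip}(A_p^\top h_{p,t})}{s_pT}+\xi_{p,t},$$
and broadcasts $b_{p,t}$. All parties set $y_t=y_{t-1}+\sum_pb_{p,t}$.
3. Return $\bar y=\frac1T\sum_{t=0}^{T-1}\operatorname{clip}(y_t)$.

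The weights $w_p$ sum to one, which explains the form of $\Gamma$. Each party must hide behind its own noise, but all of this noise enters the same vector.

### 4.3 Putting Things Together

In Gaussian mode, the parties run Algorithm 1 with $A_p=V_p$ and output $x=10\bar y$. In sign mode, they run the following.

**Algorithm 2.**

1. Set $x^0=0$.
2. For $j=1,\dots,K$, let $D^j=\operatorname{diag}(1-|x_i^{j-1}|)$. Run Algorithm 1 with $A_p=V_pD^j$ to obtain $\bar y^j$, and set
$$x^j=x^{j-1}+\frac{D^j\bar y^j}{2\Lambda}.$$
3. Output $x=\operatorname{sgn}(x^K)$, with $\operatorname{sgn}(0)=1$.

Clipping keeps every $x^j$ in $[-1,1]^n$, whatever messages are sent.

**Remark 1.** Without noise or clipping, Algorithm 1 is the symplectic Euler method, also known as alternating gradient descent-ascent. Bailey, Gidel and Piliouras [13] used its conserved energy to control time averages in games. The walk in Algorithm 2 and its square-root potential come from the polarizing random walks of Chattopadhyay, Hatami, Hosseini and Lovett [14].

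## 5 Theoretical Analysis

### 5.1 Utility Analysis

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon_p\le1$ and $0<\delta\le1/2$. Suppose the condition of the chosen mode holds with a small enough absolute constant $c$, and all parties follow the protocol. Then JointBalance is $\sigma$-balanced. It uses $O(L^2+\varepsilon_{\max}\sqrt n)$ rounds, each with at most two matrix-vector products per party. Moreover:*

*(a) In Gaussian mode, $x$ is within total variation distance $\delta$ of a centered Gaussian vector whose coordinate variances lie in $[25,900]$.*

*(b) In sign mode, $x\in\{\pm1\}^n$ and*
$$\mathbb E\,xx^\top\preceq C\Big(I+\sum_p\sigma_p^{-2}V_p^\top V_p\Big)^{-1}.\tag{1}$$
*There is also an event $\mathcal E$ of probability at least $1-\delta$ such that, for every $p$, unit vector $\theta$ and $t\ge1$,*
$$\Pr\big[\mathcal E\text{ and }|\langle\theta,V_px\rangle|>t\sigma_p\big]\le2e^{-t^2/2}.\tag{2}$$

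Appendix A contains the proof. The bounds do not depend on the dimensions $d_p$ or on the angles between the parties' row spaces.

### 5.2 Privacy Analysis

**Theorem 2.** *Under the parameter conditions of Theorem 1, JointBalance is private for every party that follows it, even if all the other parties collude and send arbitrary messages.*

Appendix B contains the proof. It also proves the following benchmark.

**Proposition 1.** *Let $n,\varepsilon_p,\delta$ be as in Theorem 1. Suppose*
$$\max_p(\varepsilon_p\sigma_p)^{-2}\le c/L^5\qquad\text{and}\qquad\sum_p\sigma_p^{-2}\le c/L.$$
*Then a curator holding all inputs can output $\sigma$-balanced signs that are $(\varepsilon_p,\delta)$-DP in each $V_p$.*

### 5.3 Optimality Analysis

The sum in $\Gamma$ is necessary for every protocol.

**Theorem 3.** *Let $n\ge1$ and $0\le\delta\le(10nP)^{-2}$. For every $p$, suppose*
$$0<\varepsilon_p\le1,\qquad0<\sigma_p\le\sqrt n/10,\qquad d_p\ge n/\lceil100\sigma_p^2\rceil .$$
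*If a protocol in the model of Section 3.1 is $\sigma$-balanced and private for every party, then*
$$\sum_p(\varepsilon_p\sigma_p)^{-2}\le C\ln^2(2n).$$
*This holds even if the output is real-valued and privacy is required only against honest-but-curious coalitions.*

Appendix C contains the proof. The idea is to give the parties independent random inputs and study the posterior Gram matrices $\mathbb E[V_p^\top V_p\mid\tau]$. A balanced output is a direction in which all these matrices are small.

Privacy bounds the norm of each matrix, and each message changes only the sender's matrix. A noncommutative moment inequality then keeps a weighted average of the matrices close to the identity when $\Gamma$ is large. So no common small direction exists.

**Corollary 1.** *Let $n\ge2$, $\varepsilon_p=\varepsilon\in(0,1]$ and $0<\delta\le(10nP)^{-2}$. For any dimensions $d_p\ge1$, the best common imbalance $\sigma^*$ of a private protocol that outputs signs satisfies*
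$$c\min\Big\{\sqrt n,\frac{\sqrt P}{\varepsilon\ln(2n)}\Big\}\le\sigma^*\le C\min\Big\{\sqrt n,\frac{\sqrt P\,L^{5/2}}{\varepsilon}\Big\}.$$
*A curator achieves $O(\sqrt{PL}+L^{5/2}/\varepsilon)$.*

*Proof.* Uniformly random signs achieve $\sqrt n$. The other upper bounds follow from Theorems 1 and 2 and Proposition 1.

For the lower bound, suppose $\sigma\le\sqrt n/10$ is achieved. Keep $n_0=\lceil100\sigma^2\rceil$ records, set all other columns to zero, and retain only the $n_0$ corresponding signs. Theorem 3 applies to this protocol on $n_0$ records and gives $P/(\varepsilon\sigma)^2\le C\ln^2(2n)$. ∎

For example, take $\varepsilon=n^{-1/4}$, $P=\lceil\sqrt n\rceil$ and $\delta=(10nP)^{-2}$. A curator achieves imbalance $\tilde O(n^{1/4})$, while every protocol has imbalance $\Omega(\sqrt n/\log n)$.

With only two parties there is no such gap. A curator for one party is itself a protocol with $P=1$, so the lower bound for $P=1$ applies to curators too.

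## 6 Applications

**Balancing Every Splitting Candidate.** Suppose party $p$ holds $f_p\ge1$ features, each with at most $l$ public thresholds, and let $F=\sum_pf_p$. A label may be counted as a feature.

**Corollary 2.** *For $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is a protocol that is $(\varepsilon,\delta)$-private for every party and outputs $x\in\{\pm1\}^n$ with the following guarantee. With probability at least $1-2\delta$, every splitting vector $m$ of every party satisfies*
$$|m^\top x|=O\Big(\frac{\sqrt F}{\varepsilon}\,L^{5/2}\ln(2l)\sqrt{\ln(2Fl/\delta)}\Big).$$

*Proof.* Arrange the bins of each feature in a dyadic tree with $\ell=1+\lceil\log_2(l+1)\rceil$ levels. Let the rows of $V_p$ be the indicator vectors of the tree nodes, divided by $\sqrt{f_p\ell}$. The columns then have norm at most one.

Each splitting vector is a sum of at most $\ell$ node indicators. It therefore equals $V_p^\top\theta$ for some $\theta$ with $\|\theta\|\le\ell\sqrt{f_p}$.

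Choose $\sigma_p^2=FL^5/(cf_p\varepsilon^2)$, so that $\Gamma=c/L^5$. Apply (2) with $t=\sqrt{2\ln(2Fl/\delta)}$ and take a union bound. ∎

**Federated Experiments.** Suppose $x$ assigns records to treatment and control. For any fixed outcome vector $\mu$, inequality (1) says
$$\mathbb E\langle\mu,x\rangle^2\le C\min_{\beta_1,\dots,\beta_P}\Big\{\Big\|\mu-\sum_pV_p^\top\beta_p\Big\|^2+\sum_p\sigma_p^2\|\beta_p\|^2\Big\}.$$
Thus the outcome imbalance is controlled by a ridge regression on the pooled covariates, although nobody pools them or fits the regression. The Gram–Schmidt Walk design [7] has a guarantee of this form with sharp constants. Here the privacy budgets determine the penalty.

## 7 Related Work

**Vertical Differential Privacy.** McGregor et al. [2] used the independence of inputs given a transcript, together with the unpredictability of individual bits, to prove their inner product bound. Haitner et al. [3] strengthened it. Our converse starts from the same two facts, but concerns a search problem among many parties. Auddy, Cai and Chakraborty [15] study the role of interaction in private vertical regression. Noisy primal-dual iterations appear in jointly private convex programming [16].

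**Vector Balancing.** Banaszczyk's theorem [4] has efficient subgaussian versions [6, 8], and Guo, Fang and Lu [9] proved the Komlós conjecture. Building signs from small Gaussian steps goes back to Bansal [5]. Discrepancy also controls the error of private query release [17], where the coloring is a proof device and is not published. Dupré la Tour [10] studies privately computed colorings in connection with fair division.

## 8 Conclusion and Future Work

Distrustful parties can publish common null-space noise, and common balanced signs, without cryptography. In the range of Theorem 3, this is possible exactly when $\sum_p(\varepsilon_p\sigma_p)^{-2}$ is bounded, up to logarithmic factors.

The logarithmic gap remains open, and we have no lower bound on the number of rounds. Our constants are large and unoptimized, and we have not evaluated the protocol empirically.

## References

[1] B. Zhang, Z. Zhang, H. Jiang, Y. Liu, L. Zheng, Y. Zhou, S. Huang, J. Wu. Bilateral differentially private vertical federated boosted decision trees. arXiv:2504.21739, 2025.

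[2] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010; corrected version ECCC TR11-106.

[3] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[4] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies. Random Structures & Algorithms 12, 1998.

[5] N. Bansal. Constructive algorithms for discrepancy minimization. FOCS 2010.

[6] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. Theory of Computing 15, 2019.

[7] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. JASA 119, 2024.

[8] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[9] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

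[10] M. Dupré la Tour. Differentially private multicolor discrepancy and fair division of indivisible goods. arXiv:2609.15372, 2026.

[11] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016-B.

[12] A. Karr, X. Lin, A. Sanil, J. Reiter. Privacy-preserving analysis of vertically partitioned data using secure matrix products. Journal of Official Statistics 25, 2009.

[13] J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT 2020.

[14] E. Chattopadhyay, P. Hatami, K. Hosseini, S. Lovett. Pseudorandom generators from polarizing random walks. Theory of Computing 15, 2019.

[15] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[16] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.

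[17] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

[18] G. Pisier. An inequality for p-orthogonal sums in non-commutative $L_p$. Illinois Journal of Mathematics 44, 2000.

[19] R. Gundy. A decomposition for $L^1$-bounded martingales. Annals of Mathematical Statistics 39, 1968.

## A Proof of Theorem 1

### A.1 One Call of Algorithm 1

Stack the matrices $A_p/s_p$ into a matrix $A$. Its columns have norm at most $r\le1/6$, so $\|A\|\le r\sqrt n\le T$. Stack the vectors $h_{p,t}$ and $\zeta_{p,t}$ into $h_t$ and $\zeta_t$. Put $\xi_t=\sum_p\xi_{p,t}$, which has law $\mathcal N(0,I/T)$.

**Lemma 2.** *If Algorithm 1 is run without clipping, its variables are jointly centered Gaussian, and*
$$\operatorname{Cov}\begin{pmatrix}y_t\\h_t\end{pmatrix}\preceq9I,\qquad\operatorname{Cov}(\bar y)\preceq9I,\qquad\operatorname{Cov}(A\bar y)\preceq16I,\qquad\operatorname{Var}(\bar y_i)\ge\tfrac14 .$$

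*Proof.* Let $B=A/T$. Define the linear map $\Phi(y,h)=(y',h')$ by $h'=h+By$ and $y'=y-B^\top h'$. Consider the energy
$$Q(y,h)=\|y\|^2+\|h\|^2+\langle h,By\rangle .$$
Since $y'+B^\top h'=y$ and $h'-By=h$,
$$Q(y',h')=\langle y',y\rangle+\|h'\|^2=\|y\|^2+\langle h',h\rangle=Q(y,h).$$
Because $\|B\|\le1$, we have $\frac12\|z\|^2\le Q(z)\le\frac32\|z\|^2$. Hence $\|\Phi^k\|^2\le3$ for every $k\ge0$.

The state $z_t=(y_t,h_t)$ satisfies $z_t=\Phi(z_{t-1}+(0,\zeta_t))+(\xi_t,0)$. Therefore
$$z_t=\Phi^t(y_0,0)+\sum_{k\le t}\Phi^{t-k+1}(0,\zeta_k)+\sum_{k\le t}\Phi^{t-k}(\xi_k,0).$$
The summands are independent centered Gaussians, so $\operatorname{Cov}(z_t)\preceq(3+6t/T)I\preceq9I$. The bound for $\bar y$ follows from the triangle inequality in $L^2$.

Summing the updates of $h_t$ gives
$$A\bar y=h_T-\sum_{t=1}^T\zeta_t .$$
In any unit direction, the two terms have standard deviations at most $3$ and $1$. This proves the third bound.

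Finally,
$$y_{t,i}=\Big(y_{0,i}+\sum_{k\le t}\xi_{k,i}\Big)-\frac1T\sum_{k\le t}\langle Ae_i,h_k\rangle .$$
After averaging over $t$, the bracket has standard deviation at least $1$. The last term has standard deviation at most $3r\le1/2$. This proves the fourth bound. ∎

Call an unclipped run *bad* if some coordinate to which $\operatorname{clip}$ would be applied exceeds $\Lambda$ in absolute value. If the run is not bad, it agrees with the clipped run that uses the same coins.

There are at most $Tn(P+1)\le2n^2P$ such coordinates, each of variance at most $9$. Thus
$$\Pr[\text{bad}]\le4n^2Pe^{-\Lambda^2/18}\le e^{-20L}.\tag{3}$$
Below we use that $L\ge\ln8>2$.

### A.2 Gaussian Mode

Part (a) follows from Lemma 2 and (3).

In the clipped run, $|\langle\theta,V_px\rangle|\le10\Lambda n$ for every unit $\theta$. Hence
$$\|\langle\theta,V_px\rangle\|_{L^2}\le40s_p+10\Lambda ne^{-10L}\le0.8\sigma_p+1\le\sigma_p,$$
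where $\sigma_p\ge5$ because $c$ is small.

For the unclipped run, put $Z=\|\bar y\|^2$, so that $\mathbb EZ\ge n/4$. Diagonalizing the covariance gives $\mathbb Ee^{-\lambda Z}\le(1+2\lambda\mathbb EZ)^{-1/2}$ for $\lambda>0$. With $\lambda=25/(2\mathbb EZ)$, Markov's inequality yields
$$\Pr[Z\le\mathbb EZ/25]\le\sqrt e/5<1/3.$$
Together with (3), this gives $\Pr[\|x\|^2\ge n]\ge1/2$.

### A.3 Sign Mode

Define an *ideal walk* that uses the same coins but no clipping. It applies the update of its first bad call, if there is one, and uses $D^j=0$ from then on. In this subsection, $x^j$, $\bar y^j$ and $D^j$ refer to the ideal walk. We define $D^{K+1}$ by the same rule, and $x$ is the real output.

By (3), some call is bad with probability at most $Ke^{-20L}\le e^{-3L}$. Otherwise the two walks agree.

**Convergence.** Fix $i$, and condition on a history before call $j$ that contains no bad call. The variable
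$$g=\operatorname{sgn}(x_i^{j-1})\,\bar y_i^j/(2\Lambda)$$
is centered Gaussian with standard deviation $\omega\in[1/(4\Lambda),1/2]$.

If $|g|>1/2$, the call is bad and $D^{j+1}_{ii}=0$. Otherwise $D^{j+1}_{ii}\le D^j_{ii}(1-g)$. For $|g|\le1$ we have $\frac12(\sqrt{1-g}+\sqrt{1+g})\le1-g^2/8$. By symmetry of $g$,
$$\mathbb E\big[\sqrt{1-g};\ |g|\le\tfrac12\big]\le1-\tfrac18\mathbb E\min\{g^2,\tfrac14\}\le1-\frac{0.31\,\omega^2}{8}\le1-\frac1{500\Lambda^2}.$$
The middle step uses $\Pr[|g|\ge\omega]>0.31$. Since $0\le D^j_{ii}\le1$,
$$\mathbb E(D^j_{ii})^2\le\mathbb ED^j_{ii}\le\mathbb E\sqrt{D^j_{ii}}\le\Big(1-\frac1{500\Lambda^2}\Big)^{j-1}.\tag{4}$$

Let $\mathcal E$ be the event that no call is bad and $\sum_iD^{K+1}_{ii}\le1$. By (4) and Markov's inequality,
$$\Pr[\mathcal E^c]\le(n+1)e^{-3L}\le\delta/n^2.$$
On $\mathcal E$ we have $\|x-x^K\|_1\le1$.

**Imbalance.** Stack the matrices $V_p/\sigma_p$ into $U$. Its columns have norm at most $1/6$. Writing $A^j$ for the matrix $A$ of call $j$, the choice of $s_p$ gives
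$$U(x^j-x^{j-1})=\frac{A^j\bar y^j}{8\sqrt K}.$$
By Lemma 2, this increment is conditionally centered Gaussian with covariance at most $I/(4K)$. Therefore, for every unit $\theta$ and real $\lambda$,
$$\mathbb E\langle\theta,Ux^K\rangle^2\le\tfrac14,\qquad\mathbb Ee^{\lambda\langle\theta,Ux^K\rangle}\le e^{\lambda^2/8}.$$

On $\mathcal E$, rounding changes $\langle\theta,Ux^K\rangle$ by at most $1/6$. So for $t\ge1$, the event $|\langle\theta,Ux\rangle|>t$ forces $|\langle\theta,Ux^K\rangle|>t/2$ there. A Chernoff bound gives (2).

We always have $|\langle\theta,Ux\rangle|\le n/6$. Hence
$$\|\langle\theta,Ux\rangle\|_{L^2}\le\frac12+\frac16+\frac n6\cdot\frac{\sqrt\delta}{n}<1.\tag{5}$$
Taking $\theta$ in the block of party $p$ shows that the protocol is $\sigma$-balanced.

**Covariance.** For a unit vector $u\in\mathbb R^n$, orthogonality of the martingale increments, Lemma 2 and (4) give
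$$\mathbb E\langle u,x^K\rangle^2\le\frac9{4\Lambda^2}\sum_iu_i^2\sum_j\mathbb E(D^j_{ii})^2\le1125 .$$
Rounding and the event $\mathcal E^c$ each add at most $1$ to the $L^2$ norm. So $\|\langle u,x\rangle\|_{L^2}\le36$.

For any decomposition $\mu=u+U^\top\beta$, this bound and (5) imply
$$\mathbb E\langle\mu,x\rangle^2\le37^2(\|u\|^2+\|\beta\|^2).$$
The minimum of $\|u\|^2+\|\beta\|^2$ over all decompositions is $\mu^\top(I+U^\top U)^{-1}\mu$. This proves (1).

### A.4 Number of Rounds

There are at most $K(T+1)\le2K+Kr\sqrt n$ rounds, and $K=O(L^2)$. In Gaussian mode, $K^2r^2\le2500\varepsilon_{\max}^2\Gamma$. In sign mode,
$$K^2r^2\le16K^3\Lambda^{-2}\varepsilon_{\max}^2\Gamma=O(L^5\Gamma\varepsilon_{\max}^2).$$
Both bounds are $O(\varepsilon_{\max}^2)$. ∎

## B Proofs of Theorem 2 and Proposition 1

Fix an honest party $p$. Fix the inputs, strategies and coins of all other parties, and also the data-independent vectors $y_0$ if $p$ draws them. The coalition's view is then a function of the sequence
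$$h_{p,1},\ b_{p,1},\ h_{p,2},\ b_{p,2},\ \dots$$
over all calls. We show that this entire sequence is private.

Given the earlier entries, both $y_{t-1}$ and the current diagonal scaling are fixed. The scaling has entries in $[0,1]$, so replacing column $i$ of $V_p$ changes only column $i$ of $A_p$, by at most $2$ in norm. Consequently:

- The conditional mean of $h_{p,t}$ changes by at most $2\Lambda/(s_pT)$ in norm. Its noise variance is $1/T$.
- Given also $h_{p,t}$, the conditional mean of $b_{p,t}$ changes only in coordinate $i$, by at most $2\Lambda/(s_pT)$. Its noise variance is $w_p/T$.

By Lemma 1, the sequence is $\rho_p$-zCDP with
$$\rho_p=\frac{2K\Lambda^2}{s_p^2}\Big(1+\frac1{w_p}\Big)\le\frac{4K\Lambda^2}{s_p^2w_p}.$$
The right side equals $10^4\Lambda^2\Gamma\varepsilon_p^2$ in Gaussian mode and $64K^2\Gamma\varepsilon_p^2$ in sign mode. For small $c$, both are at most $\varepsilon_p^2/(16L)$. Then $\rho_p+2\sqrt{\rho_p\ln(1/\delta)}\le\varepsilon_p$, which proves Theorem 2.

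For Proposition 1, the curator simulates sign mode and publishes only $x$. The utility proof in Appendices A.1 and A.3 uses the condition on $\Gamma$ only through $r\le1/6$. That inequality now follows from $\sum_p\sigma_p^{-2}\le c/L$.

For privacy, apply the argument above to the sequence $h_1,y_1,h_2,y_2,\dots$, which determines $x$. The update of $y_t$ has noise variance $1/T$ in place of $w_p/T$. Hence
$$\rho_p=4K\Lambda^2/s_p^2=64K^2/\sigma_p^2\le\varepsilon_p^2/(16L).\qquad∎$$

## C Proof of Theorem 3

For a bounded random symmetric $n\times n$ matrix $Y$, write $\|Y\|_q=(\frac1n\mathbb E\operatorname{tr}|Y|^q)^{1/q}$. We use the following case of Pisier's inequality.

**Lemma 3 (Pisier [18]).** *There is an absolute constant $C_0$ with the following property. Let $q\ge4$ be an even integer, and let $Y_1,\dots,Y_P$ be bounded random symmetric matrices. Suppose $\mathbb E\operatorname{tr}(Y_{p_1}\cdots Y_{p_q})=0$ whenever $p_1,\dots,p_q$ are distinct. Then*
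$$\Big\|\sum_pY_p\Big\|_q\le C_0\,q\,\Big\|\sum_pY_p^2\Big\|_{q/2}^{1/2}.$$

### C.1 The Hard Inputs

Let $n_p=\lceil100\sigma_p^2\rceil\le n$. For party $p$, divide the records into $\lceil n/n_p\rceil\le d_p$ fixed blocks of size at most $n_p$.

Draw independent uniform signs $a_{p,i}$. If record $i$ lies in block $k$, let column $i$ of $V_p$ be $a_{p,i}e_k$. Then $V_p^\top V_p$ is block diagonal, has mean $I$, and has norm at most $n$.

Define $S_p=\mathbb E[V_p^\top V_p\mid\tau]$. Since $x$ is a function of $\tau$, balance gives
$$\mathbb E\,x^\top S_px=\mathbb E\|V_px\|^2\le\lceil n/n_p\rceil\sigma_p^2\le n/50.\tag{6}$$

### C.2 One Party's Posterior

**Lemma 4.** *There is a function $R_p(\tau)\ge0$ with $\mathbb ER_p\le n\delta$ such that:*

*(i) $\|S_p\|\le2+n_p\varepsilon_p^2+4R_p$;*

*(ii) if $n_p\varepsilon_p^2\le1$ and $R_p\le1/(10\sqrt n)$, then $S_p\succeq I/8$.*

*Proof.* Write $a=a_p$ and $\varepsilon=\varepsilon_p$, and let $\beta_i=\mathbb E[a_i\mid\tau,a_{-i}]$.

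The laws of $(\tau,a_{-i})$ given $a_i=\pm1$ have densities $1\pm\beta_i$ with respect to their average. They satisfy the $(\varepsilon,\delta)$-DP inequalities in both directions. Also,
$$1+\beta_i-e^\varepsilon(1-\beta_i)=(1+e^\varepsilon)\big(\beta_i-\tanh(\varepsilon/2)\big).$$
Since $\tanh(\varepsilon/2)\le\varepsilon/2$, it follows that $\gamma_i=(|\beta_i|-\varepsilon/2)_+$ has mean at most $\delta$. Set $R_p=\sum_i\mathbb E[\gamma_i\mid\tau]$.

For the rest of the proof, all expectations are conditional on $\tau$. Since $S_p$ is block diagonal, it suffices to consider a unit vector $\theta$ supported on one block $J$. Put $Z=\langle\theta,a\rangle$, so that $\theta^\top S_p\theta=\mathbb EZ^2$.

For (i), let $\bar\beta_i=\mathbb E[a_i\mid a_{<i}]=\mathbb E[\beta_i\mid a_{<i}]$. The martingale sum $\sum_i\theta_i(a_i-\bar\beta_i)$ has second moment at most one. By Cauchy–Schwarz and Jensen's inequality,
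$$\mathbb E\Big(\sum_i\theta_i\bar\beta_i\Big)^2\le\sum_{i\in J}\mathbb E\beta_i^2\le\frac{n_p\varepsilon^2}2+2R_p .$$
Here we used $\beta_i^2\le\varepsilon^2/2+2\gamma_i$. The inequality $(u+v)^2\le2u^2+2v^2$ now gives (i).

For (ii), put $s^2=\mathbb EZ^2$. Then
$$s^2=\sum_i\theta_i\mathbb E[a_iZ]=1+\sum_i\theta_i\mathbb E[\beta_i(Z-\theta_ia_i)].$$
We have $\mathbb E|Z-\theta_ia_i|\le s+1$ and $|Z-\theta_ia_i|\le\sqrt n$. Hence
$$s^2\ge1-\frac{\varepsilon\sqrt{n_p}}2(s+1)-\sqrt nR_p\ge0.4-\frac s2 .$$
This forces $s^2\ge1/8$. ∎

By Markov's inequality, $R_p\le1/(10\sqrt n)$ with probability at least $0.9$. If $n_p\varepsilon_p^2\le1$, part (ii) would give $\mathbb E\,x^\top S_px\ge0.4\,n/8$, contradicting (6).

Thus $n_p\varepsilon_p^2>1$. In particular $n_p\ge2$, and so $n_p\le200\sigma_p^2$. Define
$$\kappa_p=2+n_p\varepsilon_p^2\le600\varepsilon_p^2\sigma_p^2,\qquad W=\sum_p\frac1{\kappa_p}\ge\frac{\Gamma}{600}.$$
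It remains to prove that $W=O(\ln^2(2n))$.

### C.3 Removing the Rare Failures

By inserting empty messages, assume that there are exactly $N$ messages, sent one at a time in a fixed order of speakers. Let $\mathcal F_t$ be generated by the public coins and the first $t$ messages. Put
$$X_p(t)=\kappa_p^{-1}\mathbb E[V_p^\top V_p\mid\mathcal F_t],\qquad\Delta_{p,t}=X_p(t)-X_p(t-1).$$
Then $X_p(0)=I/\kappa_p$, $X_p(N)=S_p/\kappa_p$ and $\|\Delta_{p,t}\|\le n$.

Given $\mathcal F_t$, the parties' inputs and private coins are independent across parties. This follows by induction, because each message depends only on the past transcript and the speaker's input and coins. For the same reason, $\Delta_{p,t}=0$ unless $p$ sends message $t$.

We truncate these martingales in the manner of Gundy [19]. Let $R(t)=\mathbb E[\sum_pR_p\mid\mathcal F_t]$. Let $\nu$ be the first $t\ge1$ with $R(t)>1/2$, or $\infty$ if there is none. Doob's inequality gives
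$$\Pr[\nu\le N]\le2nP\delta\le1/50.$$
Lemma 4(i) and Jensen's inequality give $\|X_p(t)\|\le1+2R(t)$. Also $\|X_p(0)\|\le1/2$. Hence $0\preceq X_p(t)\preceq2I$ for all $t<\nu$.

Define the predictable quantities
$$H_t=\sum_{k\le t}\Pr[\nu=k\mid\mathcal F_{k-1}],\qquad\chi_t=\mathbf 1\{H_t\le1/(nP)\}.$$
Since $\mathbb EH_N=\Pr[\nu\le N]$, we have $\Pr[\chi_N=0]\le2n^2P^2\delta\le1/50$. Set
$$Y_p=\sum_{t=1}^N\chi_t\Big(\Delta_{p,t}\mathbf 1\{\nu>t\}+\mathbb E\big[\Delta_{p,t}\mathbf 1\{\nu=t\}\mid\mathcal F_{t-1}\big]\Big).$$

Each summand has conditional mean zero, because $\{\nu\ge t\}\in\mathcal F_{t-1}$. It vanishes unless $p$ is the speaker. In a product of the partial sums of distinct parties, at most one factor therefore changes at each step. Such a product is a martingale starting at zero. So the matrices $Y_p$ satisfy the hypothesis of Lemma 3.

Let $t^*$ be the largest $t\in\{0,\dots,N\}$ with $t<\nu$ and $\chi_t=1$. Then
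$$Y_p=X_p(t^*)-I/\kappa_p+E_p,\qquad\|E_p\|\le n\sum_t\chi_t(H_t-H_{t-1})\le1/P,\tag{7}$$
where $E_p$ is the sum of the conditional expectation terms. Moreover, $t^*=N$ with probability at least $1-2/50$.

### C.4 No Common Small Direction

Put $Y=\sum_pY_p$. For symmetric matrices,
$$(M_1+M_2+M_3)^2\preceq3(M_1^2+M_2^2+M_3^2).$$
Applying this to (7), and using $X_p(t^*)^2\preceq2X_p(t^*)$, gives
$$Y_p^2\preceq6X_p(t^*)+3(1/\kappa_p+1/P)I .$$
Equation (7) also gives $\sum_pX_p(t^*)\preceq Y+(W+1)I$. Therefore
$$\sum_pY_p^2\preceq6Y+9(W+1)I .$$

Take $q=2\lceil\log_2(2n)\rceil+2$. By Lemma 3,
$$\|Y\|_q^2\le C_0^2q^2\big(6\|Y\|_q+9(W+1)\big),$$
and so $\|Y\|_q=O(q^2+q\sqrt W)$. By Markov's inequality, the operator norm of $Y$ exceeds $4\|Y\|_q$ with probability at most $n4^{-q}\le1/50$.

Suppose that $W\ge C_1q^2$ for a large enough absolute constant $C_1$. Then, with probability at least $1-3/50$, equation (7) yields
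$$\sum_pS_p/\kappa_p\succeq(W-1-4\|Y\|_q)I\succeq\frac W2I .$$
Since $\|x\|^2\ge n$ with probability at least $1/2$,
$$\sum_p\frac{\mathbb E\,x^\top S_px}{\kappa_p}\ge\Big(\frac12-\frac3{50}\Big)\frac{Wn}2>\frac{Wn}{50}.$$
This contradicts (6). Hence $\Gamma\le600W=O(\ln^2(2n))$. ∎
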